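# Comparing mean survival times of uncured sub-populations in finite samples and without sufficient follow-up

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric inference on the mean survival time of uncured patients relies on a normal approximation and on follow-up that outlasts the last possible event. We construct a confidence interval for the difference of two such means that needs neither. Its coverage is at least nominal for all sample sizes, cure fractions and censoring distributions, provided the logarithm of an uncured lifetime has a nondecreasing hazard. If follow-up happens to be sufficient, the interval agrees to first order with the usual Kaplan–Meier interval. If it is insufficient, the interval shrinks onto the sharp identified set. The main tool is an exact conversion of unknown censoring into prescribed censoring. Without any shape condition, it also gives intervals of guaranteed coverage and Kaplan–Meier length for differences of restricted means, and a permutation test of equal latency that is valid under unequal cure fractions and unequal censoring.

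## 1. Introduction

When some patients are cured, a comparison of two treatments should report how many are cured and how long the others survive. For the second question, Dobler and Musta [1] proposed the difference $m$ of the mean survival times of the uncured. They developed Wald and studentized permutation inference for $m$, with two limitations.

First, their guarantee is asymptotic unless the groups are exchangeable, which requires equal cure fractions and equal censoring. In their Setting 2 the uncured have the same distribution in both groups. Yet the 5% permutation test rejects in 19% of the runs with 75 subjects, and in 13% with 1,800. Second, follow-up must be sufficient, meaning that no event can occur after it ends. In practice this is judged from the plateau of the Kaplan–Meier curve. If the judgment is wrong, the interval concentrates around the wrong number.

The first limitation also affects the restricted mean survival time (RMST). Horiguchi and Uno [2] pointed to the difficulty of an exact interval for an RMST difference. The studentized and imputation-based permutation methods in [3, 4] have no finite-sample guarantee under unequal censoring. For survival at a fixed time, the melded intervals in [5] appear to keep their level, on numerical evidence. The finite-sample bands in [6] use a known censoring law for their two-sided version. For uncensored bounded data, guaranteed coverage and first-order efficiency are known to be compatible [7–10].

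The second limitation has been approached through tests of sufficient follow-up [11, 12] and extreme-value extrapolation [13, 14]. Log-concave density estimation with a cure parameter is treated in [15]. To our knowledge, none of this work gives an interval that is valid whatever the follow-up and loses nothing when follow-up is sufficient.

Our main result, Theorem 3, gives such an interval. Under a shape condition met by the standard latency families, it has the following properties.

- It covers $m$ with probability at least $1-\alpha$ for every sample size, cure fraction and censoring distribution.
- Under sufficient follow-up, its endpoints differ from those of the Wald interval in [1] by $o_P(n^{-1/2})$.
- Under insufficient follow-up, it eventually excludes every value outside the closed identified set. No valid method can do more.

Two intermediate results need no shape condition. Theorem 2 answers the question in [2], with exactness understood as guaranteed coverage. Corollary 1 extends the finite-sample validity of permutation tests from exchangeability to equal latency.

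All three rest on Theorem 1, which continues a censored subject's history with that of another subject still at risk. This idea goes back to redistribution to the right [16] and risk-set imputation [17]. Using each stretch of follow-up at most once makes it exact, much as in the offline evaluation of learning algorithms [18]. We also borrow augmented inverse weighting [19] in a telescoping form [20], the treatment of nuisance parameters in [21], tail bounds for monotone hazards [22], and the intersection of a confidence band with a shape class [23].

Section 2 sets up the model, and Section 3 gives the procedures and their properties. Section 4 works out an example, and Section 5 discusses the scope of the results. The proofs are in the appendix.

## 2. Model and notation

Group $i=1,2$ has $n_i$ subjects, and $n=n_1+n_2\ge4$. Its lifetimes $T_{ij}\in(0,\infty]$ are i.i.d. with distribution function $F_i=1-S_i$, where $\infty$ stands for cure. Its censoring times $C_{ij}\in[0,\infty)$ are i.i.d. with $\bar G_i(t)=\mathbb P(C_{ij}\ge t)$ and right endpoint $\tau_i$. All these variables are independent, and ties are allowed. We observe $Y_{ij}=T_{ij}\wedge C_{ij}$ and $\Delta_{ij}=1\{T_{ij}\le C_{ij}\}$.

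The uncured fraction is $\pi_i=\mathbb P(T_{ij}<\infty)>0$. The latency survival function $S_{u,i}=1-F_i/\pi_i$ has right endpoint $\tau_{0,i}\le\infty$. We drop the index $i$ when discussing one group.

Fix $\alpha\in(0,1)$, put $\beta=\alpha/n$, and let $z$ be the standard normal $(1-\alpha/2)$-quantile. In asymptotic statements the distributions are fixed, $n_1/n\to\kappa\in(0,1)$, and $a_n=\sqrt{n_1n_2/n}$.

### Mean survival time of the uncured

The target is
$$m=\mu_1-\mu_2,\qquad \mu_i=\int_0^\infty S_{u,i}(t)\,dt .$$
For a horizon $h$, write
$$\psi(t)=(t,1)^\top1\{t\le h\},\qquad \nu=(A,B)^\top=\mathbb E\,\psi(T).$$
Then $A/B=\mathbb E[T\mid T\le h]$, and the RMST is $A+h(1-B)$. If $h\ge\tau_0$, then $A/B=\mu$ and $B=\pi$.

Let $\hat\nu=\int\psi\,d\hat F$, where $\hat F$ is the Kaplan–Meier estimator. The estimator $\hat m$ of [1] is $\hat A_1/\hat B_1-\hat A_2/\hat B_2$, for horizons beyond the last observed events.

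### A shape condition in place of sufficient follow-up

Some restriction is unavoidable. If $\tau<\infty$, we can relabel some cured subjects as failing long after $\tau$. This makes $\mu$ arbitrarily large and leaves the law of the data unchanged, however long the plateau is.

We call $F$ *admissible* if $\mu<\infty$ and

**(S)** the map $y\mapsto\log S_u(e^y)$ is concave, with the value $-\infty$ allowed.

For a latency hazard $\lambda_u$, condition (S) says that $t\lambda_u(t)$ is nondecreasing. This is known as an increasing generalized failure rate [24]. It holds for Weibull and gamma laws of every shape, for lognormal and log-logistic laws, and for every law with nondecreasing hazard. It is preserved by right truncation and by proportional changes of the hazard, and it permits an atom at $\tau_0$. All latency distributions simulated in Part I of [1] satisfy it.

## 3. Exact inference, asymptotics, and random permutation

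### Recensoring

Take one group and times $c_1,\dots,c_N\in[0,\infty]$. We create $N$ *virtual* subjects. The $k$th is at risk at time $t>0$ if $c_k\ge t$ and it has had no event before $t$.

At each time $t$, list the real subjects at risk and the virtual subjects at risk, both in the order of their indices. Match the two lists position by position. When a matched real subject has an observed event, its virtual partner receives an event at the same time.

Let $R(t)$ and $R^*(t)$ be the lengths of the two lists, and put
$$\zeta=\inf\{t>0:R^*(t)>R(t)\}.$$
By left-continuity, every virtual subject at risk at a time $t\le\zeta$ has a partner.

**Theorem 1.** *Let $c_1,\dots,c_N$ be fixed, or random and independent of the sample. On an extension of the probability space there are i.i.d. variables $T_1^*,\dots,T_N^*\sim F$, independent of the $c_k$, with the following property. For every finite $t\le\zeta$, virtual subject $k$ has an event at $t$ if and only if $T_k^*=t\le c_k$.*

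We call the $T_k^*$, censored at the $c_k$, the *ideal sample*. If all $c_k\le h$, it is fully observed on the event $\{\zeta\ge h\}$. Hence any error guarantee under known censoring carries over to unknown censoring, provided we abstain from a conclusion when $\zeta<h$.

To abstain rarely and waste little, we imitate the real censoring. Use the first $\lceil n_i^{3/4}\rceil$ subjects of group $i$ as a *pilot*, and let $n_i'$ be the number remaining. Let $\tilde F=1-\tilde S$ be the pilot's Kaplan–Meier estimator. Let $\tilde G(t)$ be the pilot fraction at risk at $t$ divided by $\tilde S(t-)$, and zero if nobody is at risk. This is the Kaplan–Meier estimator of $\bar G$, and it is nonincreasing and left-continuous. Put $\epsilon=n^{-1/4}$.

### Inference via random permutation

Fix $h$. In group $i$, recensor the non-pilot subjects into $\lfloor(1-\epsilon)n_i'\rfloor$ virtual subjects. Draw all their censoring times independently from $[0,h]$, with
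$$\mathbb P(c\ge t)=\min\{\tilde G_1(t),\tilde G_2(t)\},\qquad 0<t\le h.$$
Apply any randomized permutation test of size $\alpha$ that reallocates the event times among the virtual subjects with an event. Abstain, that is, do not reject, if $\zeta<h$ in either group.

**Corollary 1.** *If $S_{u,1}=S_{u,2}$, the rejection probability lies in $[\alpha-\mathbb P(\text{abstain}),\alpha]$, for all sample sizes, cure fractions and censoring distributions. If $\mathbb P(Y_{i1}\ge h)>0$ for $i=1,2$, then $\mathbb P(\text{abstain})\to0$.*

### Confidence intervals up to a horizon

Let the horizons $h_1,h_2$ be fixed or determined by the pilots. Write $\nu=(\nu_1,\nu_2)\in\mathbb R^4$ and consider $\theta=\Theta(\nu)$, where $\Theta$ is twice continuously differentiable on $\mathcal V=\{B_1>0,B_2>0\}$. Examples are the RMST difference at a fixed horizon and $A_1/B_1-A_2/B_2$.

We use Gaffke's interval [8], whose validity was proved in [9]; see also [10]. Let $X_1,\dots,X_n$ be i.i.d. in a known interval $[x_-,x_+]$, and let $(D_0,\dots,D_n)$ be an independent uniform point of the simplex. Given the $X_k$, take the $\alpha'/2$-quantile of $D_0x_-+\sum_{k\ge1}D_kX_k$ and the $(1-\alpha'/2)$-quantile of $D_0x_++\sum_{k\ge1}D_kX_k$. These two numbers enclose $\mathbb EX_1$ with probability at least $1-\alpha'$.

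The interval $J$ for $\theta$ is built in four steps.

1. Set $J=\mathbb R$ and stop if, in some group, $n'=0$, or the pilot has no event by time $h$, or no pilot subject is at risk at $h$.

2. In each group, draw $c_1,\dots,c_n$ independently from $[0,h]$ with
$$\mathbb P(c_k\ge t)=g(t):=(1-\epsilon)\frac{n'}{n}\tilde G(t),\qquad 0<t\le h .$$
Recensor the non-pilot subjects. Set $J=\mathbb R$ and stop if $\zeta<h$ in either group.

3. In each group, put $\tilde q(t)=\int_{(t,h]}\psi\,d\tilde F/\tilde S(t)$ for $t<h$, $\tilde q(h)=0$, and $\tilde\nu=\tilde q(0)$. Define
$$V_k(t)=\psi(T_k^*)1\{T_k^*\le t\}+\tilde q(t)1\{T_k^*>t\},\qquad 
\xi_k=\tilde\nu+\int_{(0,c_k]}\frac{dV_k(t)}{g(t)}. \tag{1}$$
This uses only the observed part of the ideal sample. Stack the two groups, so that $\xi_k,\tilde\nu\in\mathbb R^4$, and let $\bar\xi$ be the average of the $\xi_k$.

4. Put $b=(h_1/g_1(h_1),\,1/g_1(h_1),\,h_2/g_2(h_2),\,1/g_2(h_2))$ and $d=\nabla\Theta(\tilde\nu)$. Let
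$$Q=\Big\{v\in\mathbb R^4:\ |v_l-\bar\xi_l|\le b_l\sqrt{2\log(8/\beta)/n}\ \text{ for all } l\Big\}.$$
Let $K$ be Gaffke's interval for $X_k=d^\top\xi_k$, with $x_\pm=d^\top\tilde\nu\pm\sum_l|d_l|b_l$ and $\alpha'=\alpha-3\beta$. Then $J=[J^-,J^+]$ is the smallest closed interval containing
$$\{\Theta(v):v\in Q\cap\mathcal V,\ d^\top v\in K\}.$$

**Theorem 2.**

*(i) For all sample sizes and all distributions, $\mathbb P(\theta\in J)\ge1-\alpha+2\beta$.*

*(ii) Let $\bar h_i$ be constants with $\bar G_i(\bar h_i)>0$ and $0<F_i(\bar h_i)<1$. Suppose that $h_i\le\bar h_i$ and $F_i(h_i)=F_i(\bar h_i)$ with probability tending to one, for instance because $h_i=\bar h_i$. Let $\hat\theta=\Theta(\hat\nu)$, and suppose that the limit variance $\sigma^2$ of $a_n(\hat\theta-\theta)$ is positive. Then*
$$J^\pm=\hat\theta\pm z\sigma/a_n+o_P(1/a_n).$$

*Remark 1.* The theorem does not depend on the recent result [9], because a cruder elementary interval can replace $K$. Put $W=x_+-x_-$, and let $\hat v$ be the average of the $\lfloor n/2\rfloor$ terms $(X_{2k-1}-X_{2k})^2/2$. Let $z'$ be the normal $(1-\alpha'/2+n^{-1/4})$-quantile. Take
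$$\bar X\pm n^{-1/2}\big\{z'(\hat v+W^2n^{-1/4})^{1/2}+Wn^{-1/8}\big\},$$
or $[x_-,x_+]$ if $\alpha'\le2n^{-1/4}$. The appendix verifies that this works.

### Confidence intervals without a horizon

We first build a confidence band in each group, using all $n_i$ subjects. For each $N=1,\dots,n_i$, recensor with $c_1=\dots=c_N=\infty$. Let $\zeta_N$ be the resulting value of $\zeta$, and let $F_N^*(t)$ be the fraction of virtual subjects with an event by time $t$. With $e_N=\sqrt{\log(2n_i/\beta)/(2N)}$, define
$$L(t)=0\vee\max_N\{F_N^*(t\wedge\zeta_N)-e_N\},\qquad 
U(t)=1\wedge\min_{N:\,\zeta_N\ge t}\{F_N^*(t)+e_N\}.$$

Condition (S) turns this band into bounds on what has not been observed. Put $\pi^-=\sup_tL(t)$. Let $\pi^+$ be the supremum of all $x\in(0,1]$ such that, for all $0<r<s<t$,
$$x-L(s)\ \ge\ (x-U(r))_+^{1-w}\,(x-U(t))_+^{w},\qquad w=\frac{\log(s/r)}{\log(t/r)}. \tag{2}$$
Set $\pi^+=1$ if there is no such $x$. Next define
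$$\rho(r,s)=1\wedge\frac{\pi^+-L(s)}{(\pi^+-U(r))_+},\qquad 
\bar S(t)=\inf_{0<r<s\le t}\Big(1-\frac{L(s)}{\pi^+}\Big)\rho(r,s)^{\log(t/s)/\log(s/r)}, \tag{3}$$
where $\rho=1$ if its denominator vanishes, and $0^0=1$. The function $\bar S$ is nonincreasing. Finally, put
$$\mu^-=\int_0^\infty\Big(1-\frac{U(t)}{\pi^-}\Big)_+dt,\qquad \mu^+=\int_0^\infty\bar S(t)\,dt,\qquad \delta(h)=\int_0^\infty\bar S(t\vee h)\,dt,$$
with $\mu^-=0$ if $\pi^-=0$.

Let $h_i$ be the midpoint between the last event time and the last follow-up time in pilot $i$. If that pilot has no event, $h_i$ is arbitrary. Compute $J$ for $\Theta=A_1/B_1-A_2/B_2$. The proposed interval is
$$I=\big[\mu_1^--\mu_2^+,\ \mu_1^+-\mu_2^-\big]\ \cap\ \big[J^--\delta_2(h_2),\ J^++\delta_1(h_1)\big].$$

To describe its limit, we distinguish two cases for each group.

- *Sufficient follow-up* means $\tau_0<\tau<\infty$ and $\pi<1$. In this case put $\underline\mu=\overline\mu=\mu$.
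- *Insufficient follow-up* means $\tau<\tau_0$ and $F(\tau)>0$. In this case let $\pi^*$ be the largest $x\in[\pi,1]$ for which $\log\{x-F(e^y)\}$ is concave on $y\le\log\tau$. Put $\gamma^*=\tau F'(\tau-)/\{\pi^*-F(\tau)\}$ and
$$S^*(t)=1-F(t)/\pi^*\quad(t\le\tau),\qquad S^*(t)=S^*(\tau)(t/\tau)^{-\gamma^*}\quad(t>\tau).$$
Then put $\underline\mu=\mathbb E[T\mid T\le\tau]$ and $\overline\mu=\int_0^\infty S^*\in(0,\infty]$.

**Theorem 3.** *Let $F_1$ and $F_2$ be admissible.*

*(i) For all sample sizes and all censoring distributions, $\mathbb P(m\in I)\ge1-\alpha$.*

*(ii) Suppose that follow-up is sufficient in both groups and that the limit variance $\sigma^2$ of $a_n(\hat m-m)$ is positive. Then the endpoints of $I$ are*
$$\hat m\pm z\sigma/a_n+o_P(1/a_n).$$

*(iii) Suppose that each group falls under one of the two cases above, and let*
$$\mathcal M=[\underline\mu_1-\overline\mu_2,\ \overline\mu_1-\underline\mu_2].$$
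*For every $\varepsilon>0$, the interval $I$ lies in the $\varepsilon$-neighbourhood of $\mathcal M$ with probability tending to one. Every interior point of $\mathcal M$ is the value of $m$ for an admissible pair that generates the same law of the data. Hence every procedure with property (i) contains that point with probability at least $1-\alpha$.*

*Remark 2.* The function $\bar S$ makes the usual inspection of the plateau quantitative. With probability at least $1-\beta$, it bounds the proportion of uncured subjects whose event comes after $t$, simultaneously for all $t$. Under sufficient follow-up and for fixed $t>\tau_0$, this bound decreases faster than every power of $n$ (Lemma 3). This is why the protection in (i) costs nothing in (ii).

## 4. Illustration

Consider a Weibull latency $S_u(t)=\exp(-t^\lambda)$, and let follow-up end at $\tau$ with $H=\tau^\lambda>1$. Write $f(y)=S_u(e^y)$ and $u=e^{\lambda y}$. For $c\ge0$, the function $\log(f+c)$ is concave where $f''(f+c)\le f'^2$, that is, where $(u-1)c\le e^{-u}$. Therefore
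$$\pi^*=\pi\Big(1+\frac{e^{-H}}{H-1}\Big),\qquad \gamma^*=\lambda(H-1),$$
provided this value of $\pi^*$ is at most one.

Suppose follow-up ends at the 99% quantile of the latency. Then the uncured fraction is identified between $0.99\pi$ and $1.0028\pi$. In the exponential case, where $\mu=1$, we obtain $\underline\mu\approx0.953$ and $\overline\mu\approx1.023$. Methods that treat this follow-up as sufficient aim at $0.953$. The bounds $[\mu^-,\mu^+]$ contain the true value with guaranteed probability, and their limiting width is at most about 7% of it.

## 5. Discussion

For comparing the survival of the uncured, sufficient follow-up need not be assumed. Under (S) it can be certified from the data, and the normal approximation can be replaced by a finite-sample guarantee. Neither step has a first-order cost.

Condition (S) is nevertheless an assumption. It excludes a second wave of events after a quiet period, and Section 2 shows that some assumption of this kind is needed. It may be imposed only beyond a known time $t_*$, by restricting (2) and (3) to $r>t_*$. Part (i) of Theorem 3 then holds with the same proof, and so does part (ii) if $t_*<\tau_{0,i}$ in both groups.

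The procedures depend on the order of the subjects and on auxiliary random numbers. Under sufficient follow-up, the effect on $I$ is $o_P(n^{-1/2})$. The pilot size, the margin $\epsilon$ and the band were chosen to keep the proofs short, and we have not studied them numerically. In small samples $I$ can be wide or unbounded. In the boundary case $\tau_0=\tau$ we prove coverage but nothing about length. The covariate-adjusted means in Part II of [1] are not covered.

## Appendix: Proofs

We use two standard facts. First, if $\mathbb P(Y\ge\bar h)>0$, the Kaplan–Meier estimator is uniformly root-$n$ consistent on $[0,\bar h]$, without continuity assumptions [25]. Second, an empirical distribution function of $N$ i.i.d. variables deviates uniformly by more than $e$ with probability at most $2\exp(-2Ne^2)$ [26].

**Proof of Theorem 1.** Condition on all $C_j$ and $c_k$. The lifetimes remain i.i.d. Append to the real subjects an infinite sequence of auxiliary subjects who are never censored and have independent lifetimes with law $F$. Run the matching rule on this extended list. Auxiliary subjects come last, so they are never matched at times $t\le\zeta$. The extended and original runs therefore agree up to $\zeta$.

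Take a finite grid $0=s_0<s_1<\dots$, ending at $\infty$, that contains all $C_j$ and $c_k$. Let $\mathcal F_l$ be generated by the variables $T_j1\{T_j\le s_l\}$ of the extended list. We show by induction on $l$ that, up to time $s_l$, the virtual data have the law of an i.i.d. sample from $F$ censored at the $c_k$.

If $S(s_{l-1})=0$, then almost surely no virtual subject is left and there is nothing to prove. Otherwise infinitely many auxiliary subjects are at risk just after $s_{l-1}$. The matching at that moment is $\mathcal F_{l-1}$-measurable and gives distinct partners to all virtual subjects at risk.

Nobody is censored in $(s_{l-1},s_l)$. An event removes either a matched pair or an unmatched subject, and unmatched subjects are listed after all matched ones. So the remaining pairs do not change during the interval.

Given $\mathcal F_{l-1}$, the lifetimes exceeding $s_{l-1}$ are i.i.d. with the law of $T$ given $T>s_{l-1}$. The virtual subjects at risk thus have i.i.d. outcomes on $(s_{l-1},s_l]$, governed by this law. This is the transition law of an i.i.d. censored sample, which completes the induction.

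Finally, complete each censored virtual lifetime by an independent draw from the law of $T$ given $T>c_k$. ∎

**Lemma 1.** *Let $\mathbb P(Y\ge\bar h)>0$, and let $h\le\bar h$ depend only on the pilots. Recensor the non-pilot subjects into $N\le n$ virtual subjects. Given the pilots, let their censoring times be i.i.d. on $[0,h]$ with $\mathbb P(c\ge t)=g(t)$, where $Ng\le(1-\epsilon)n'\tilde G$ on $(0,h]$. Then $\mathbb P(\zeta<h)\to0$. If $Ng=(1-\epsilon)n'\tilde G$, then also $\sup_{0<t\le h}|R(t)-R^*(t)|=o_P(n)$.*

*Proof.* Let $R^\circ(t)$ count the ideal subjects at risk. It equals $R^*(t)$ for $t\le\zeta$ and immediately after $\zeta$. Uniformly on $(0,h]$,
$$R=n'S_-\bar G+O_P(n^{1/2}),\qquad R^\circ=NS_-g+O_P(n^{1/2}),\qquad \tilde G=\bar G+O_P(n^{-3/8}),$$
where $S_-(t)=S(t-)$. Hence
$$R-R^\circ\ge n'\epsilon\,\mathbb P(Y\ge\bar h)-O_P(n^{5/8}).$$
The first term is of order $n^{3/4}$, so $R>R^\circ$ on $(0,h]$ with probability tending to one. This gives $\zeta\ge h$. The last claim follows from the same expansions. ∎

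**Proof of Corollary 1.** Condition on the pilots, and let $g$ be the common function $\mathbb P(c\ge\cdot)$. In the ideal sample of group $i$,
$$\mathbb P(T^*\in dt,\ T^*\le c)=\pi_i\,g(t)\,dF_u(t),$$
where $F_u$ is the common latency distribution. Given which ideal subjects have an event, their event times are therefore i.i.d. across both groups. The permutation test applied to the ideal samples has size exactly $\alpha$. Our test agrees with it unless we abstain. Lemma 1 gives the last claim. ∎

**Proof of Theorem 2(i).** Condition on pilots that pass step 1. Define $\xi_k$ by (1) from the ideal samples, whether or not $\zeta\ge h$. These vectors are i.i.d. Since $\mathbb P(c_k\ge t)=g(t)$,
$$\mathbb E[\xi_k\mid T_k^*]=\tilde\nu+V_k(h)-V_k(0)=\psi(T_k^*)$$
in each group. Hence $\mathbb E\xi_k=\nu$.

The function $1/g$ is nondecreasing and left-continuous. So $1/g(t)=\Gamma([0,t))$ for a measure $\Gamma$ on $[0,h)$ of mass $1/g(h)$. For every right-continuous $v$ of bounded variation and every $c\le h$, Fubini's theorem gives
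$$\Big|\int_{(0,c]}\frac{dv}{g}\Big|=\Big|\int_{[0,c)}\{v(c)-v(s)\}\,\Gamma(ds)\Big|\le\frac{\sup v-\inf v}{g(h)}. \tag{4}$$
The coordinates of $V_k$ lie in $[0,h]$ and $[0,1]$. Thus $|\xi_{k,l}-\tilde\nu_l|\le b_l$ for $l=1,\dots,4$, and $X_k\in[x_-,x_+]$.

Hoeffding's inequality gives $\mathbb P(\nu\notin Q)\le\beta$, and $\mathbb P(d^\top\nu\notin K)\le\alpha-3\beta$. Outside these two events, the interval computed from the ideal samples contains $\theta$. The actual $J$ is either that interval or $\mathbb R$. ∎

**Proof of Theorem 2(ii).** By consistency of the pilots and Lemma 1, we may assume that the procedure does not stop in step 1 or 2. We may also assume that $F$ has no mass in $(h,\bar h]$, so that $\nu$ and $\hat\nu$ are those of the horizon $\bar h$. Steps 1–3 below concern a single group $i$, and integrals run over $(0,h]$.

Let $\Lambda$ be the cumulative hazard of $F$, and let $q(t)=\mathbb E[\psi(T)\mid T>t]$. From $d(Sq)=-\psi\,dF$ we get
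$$dq=(q-\psi)\,d\Lambda. \tag{5}$$
Integration by parts gives $\|\tilde q-q\|_\infty=O_P(n^{-3/8})$. Also $ng/(n_i\bar G)\to1$ uniformly in probability, so $b=O_P(1)$.

*Step 1: the virtual average.* Let $\xi_k^0$ be (1) with $q$ and $\nu$ in place of $\tilde q$ and $\tilde\nu$. By (5),
$$\xi_k^0=\nu+\int\frac{\psi-q}{g}\,dM_k^*,$$
where $M_k^*$ is the counting process martingale of ideal subject $k$. By (4), each coordinate of $\xi_k-\xi_k^0$ is at most $\{1+2/g(h)\}\|\tilde q-q\|_\infty$ in absolute value. Given the pilots, these differences are i.i.d. with mean zero. Consequently,
$$\bar\xi-\nu=\sum_k\int\frac{\psi-q}{ng}\,dM_k^*+o_P(n^{-1/2}). \tag{6}$$
Moreover, the conditional covariance of $\xi_k$ converges to $\Sigma_i/\kappa_i$, where
$$\Sigma_i=\int(\psi-q)(\psi-q)^\top\frac{S}{\bar G}\,d\Lambda,\qquad \kappa_1=\kappa,\quad\kappa_2=1-\kappa .$$

*Step 2: the Kaplan–Meier estimator.* The process $\int_0^t\psi\,d\hat F+\hat S(t)q(t)$ starts at $\nu$ and ends at $\hat\nu$. By (5), its differential is $\hat S_-(\psi-q)\,d(\hat\Lambda-\Lambda)$, where $\hat\Lambda$ is the Nelson–Aalen estimator. Let $M_j$ be the counting process martingale of real subject $j$. The product of $n_i\hat S_-$ and the reciprocal of the number at risk converges uniformly to $1/\bar G$. Lenglart's inequality therefore yields
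$$\hat\nu-\nu=\sum_{j=1}^{n_i}\int\frac{\psi-q}{n_i\bar G}\,dM_j+o_P(n^{-1/2}). \tag{7}$$
In particular, $\sqrt n(\hat\nu-\nu)$ has limit covariance $\Sigma_i/\kappa_i$. The pilot contributes only $O_P(n^{3/8}/n)$ to (7).

*Step 3: comparison.* Let $\chi_j(t)$ indicate that the non-pilot subject $j$ is matched at time $t$. This process is predictable once the pilots and the $c_k$ are included in the filtration at time zero. On $\{\zeta\ge h\}$ we have $\sum_kdM_k^*=\sum_j\chi_j\,dM_j$. Up to $o_P(n^{-1/2})$, the difference of (6) and (7) is thus the terminal value of the martingale
$$\sum_{j\ \text{non-pilot}}\int(\psi-q)\Big(\frac{\chi_j}{ng}-\frac1{n_i\bar G}\Big)dM_j .$$
Its predictable variation is at most a constant times
$$\sup_{0<t\le h}\Big\{R\Big(\frac1{ng}-\frac1{n_i\bar G}\Big)^2+\frac{(R-R^*)_+}{n^2}\Big\},$$
which is $o_P(1/n)$ by Lemma 1. Lenglart's inequality gives $\bar\xi=\hat\nu+o_P(n^{-1/2})$.

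*Step 4: the endpoints.* The $X_k$ are bounded by a quantity that is $O_P(1)$. By Steps 1 and 2, their sample variance converges to $\sigma^2/\{\kappa(1-\kappa)\}$. Write $D_k=Z_k/\sum_lZ_l$ with independent standard exponential $Z_k$. Then
$$D_0x_\pm+\sum_{k\ge1}D_kX_k-\bar X=\frac{\sum_{k\ge1}(Z_k-1)(X_k-\bar X)+Z_0(x_\pm-\bar X)}{\sum_lZ_l}.$$
Lyapunov's theorem, applied given the $X_k$, shows that $K$ has endpoints $d^\top\bar\xi\pm z\sigma/a_n+o_P(1/a_n)$.

The sides of $Q$ have exact order $\sqrt{\log n/n}$, and $d\to\nabla\Theta(\nu)\ne0$. So, with probability tending to one, $Q\subset\mathcal V$ and every point of $K$ equals $d^\top v$ for some $v\in Q$. Uniformly on $Q$,
$$\Theta(v)=\Theta(\bar\xi)+d^\top(v-\bar\xi)+O_P\big(n^{-3/8}\sqrt{\log n/n}\big).$$
Step 3 gives $\Theta(\bar\xi)=\hat\theta+o_P(n^{-1/2})$, and the result follows. ∎

**Proof of Remark 1.** Assume $\alpha'>2n^{-1/4}$, and let $s^2=\operatorname{Var}X_1$. If $s<Wn^{-1/4}$, Chebyshev's inequality bounds the non-coverage probability by $n^{-1/4}$.

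Otherwise, the Berry–Esseen theorem with constant $0.8$ gives
$$\mathbb P(\sqrt n\,|\bar X-\mathbb EX_1|>z's)\le\alpha'-2n^{-1/4}+1.6\,n^{-1/4}.$$
The terms of $\hat v$ have mean $s^2$ and variance at most $W^4/16$, so
$$\mathbb P(s^2>\hat v+W^2n^{-1/4})\le\tfrac3{16}n^{-1/2}.$$
The two bounds add up to at most $\alpha'$. The expansion of the endpoints needed in Step 4 follows from the consistency of $\hat v$. ∎

**Lemma 2.** *For each group there is an event $\mathcal E$ of probability at least $1-\beta$ with the following properties.*

*(a) On $\mathcal E$ we have $L\le F\le U$. If $\mathbb P(Y\ge t_0)>0$, then $\sup_{t\le t_0}(U-L)=O_P(\sqrt{\log n/n})$.*

*(b) If $F$ is admissible, then on $\mathcal E$ we have $\pi\le\pi^+$, $S_u\le\bar S$ and $\mu^-\le\mu\le\mu^+$. Moreover, for every $h$ with $F(h)>0$,*
$$0\le\mu-\mathbb E[T\mid T\le h]\le\delta(h).$$

*Proof.* (a) Let $\mathcal E$ be the event that $|F_N^*(t)-F(t)|\le e_N$ for all $N$ and all $t\le\zeta_N$. By Theorem 1 and [26], each $N$ violates this with probability at most $\beta/n_i$. On $\mathcal E$ we have $L\le F\le U$.

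Now take $N$ equal to the number of real subjects at risk at $t_0$, which is of order $n$. Then $\zeta_N\ge t_0$, so $U-L\le2e_N$ on $[0,t_0]$.

(b) For $r<s<t$, condition (S) gives
$$\pi-F(s)\ge\{\pi-F(r)\}^{1-w}\{\pi-F(t)\}^w.$$
On $\mathcal E$, the value $x=\pi$ therefore satisfies (2), and so $\pi\le\pi^+$.

If $S_u(s)=0$, then $S_u(t)=0$ for all $t\ge s$. Otherwise (S) gives, for $r<s\le t$,
$$S_u(t)\le S_u(s)\{S_u(s)/S_u(r)\}^{\log(t/s)/\log(s/r)}.$$
Here $S_u(s)\le1-L(s)/\pi^+$ and
$$\frac{S_u(s)}{S_u(r)}=\frac{\pi-F(s)}{\pi-F(r)}\le\frac{\pi^+-F(s)}{\pi^+-F(r)}\le\rho(r,s).$$
Thus $S_u\le\bar S$ and $\mu\le\mu^+$. If $\pi^->0$, then $\pi^-\le\pi$ gives $S_u\ge(1-U/\pi^-)_+$. Hence $\mu\ge\mu^-$.

Finally, with $\mu_h=\mathbb E[T\mid T\le h]\in[0,h]$,
$$\mu-\mu_h=\mathbb E\big[(T-\mu_h)1\{T>h\}\mid T<\infty\big].$$
This lies between $0$ and $hS_u(h)+\int_h^\infty S_u\le\delta(h)$. ∎

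**Lemma 3.** *Let $F$ be admissible and follow-up sufficient. Then $\pi^+-\pi=O_P(\sqrt{\log n/n})$. For every $h_0\in(\tau_0,\tau)$ and every $a>0$, we have $\delta(h_0)=O_P(n^{-a})$.*

*Proof.* Work on $\mathcal E$. Fix $r\in(0,\tau_0)$, and put
$$\omega=\pi-F(r)>0,\qquad \eta=\sup_{t\le h_0}(U-L)=O_P(\sqrt{\log n/n}).$$
Note that $F(\tau_0)=F(h_0)=\pi$. Suppose $x=\pi+y$ satisfies (2), with $y>\eta$. The triple $(r,\tau_0,h_0)$ gives
$$y+\eta\ge(y-\eta+\omega)^{1-w}(y-\eta)^w .$$
Since $y\le1$, this implies
$$\frac{y+\eta}{y-\eta}\ge(1+\omega)^{1-w}>1 .$$
So $y$ is at most a constant times $\eta$, which proves the first claim.

It follows that
$$\rho:=\rho(r,\tau_0)\le\frac{\pi^+-\pi+\eta}{\omega-\eta}=O_P(\sqrt{\log n/n}).$$
By (3), $\bar S(t)\le(t/\tau_0)^{-\gamma}$ for $t>\tau_0$, where $\gamma=\log(1/\rho)/\log(\tau_0/r)\to\infty$ in probability. Once $\gamma\ge2$,
$$\delta(h_0)\le2h_0(h_0/\tau_0)^{-\gamma}=2h_0\,\rho^{\log(h_0/\tau_0)/\log(\tau_0/r)}.$$
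Choose the fixed point $r$ so close to $\tau_0$ that this exponent exceeds $2a$. ∎

**Proof of Theorem 3(i).** Suppose that $\mathcal E_1$ and $\mathcal E_2$ occur and that $J$ covers
$$\mathbb E[T_{11}\mid T_{11}\le h_1]-\mathbb E[T_{21}\mid T_{21}\le h_2].$$
Lemma 2(b) holds for all $h$ simultaneously, so it places $m$ in both intervals that define $I$. By Theorem 2(i), the probability of the opposite event is at most $2\beta+(\alpha-2\beta)=\alpha$. ∎

**Proof of Theorem 3(ii).** In each group, the last pilot event time converges to $\tau_0$ and the last pilot follow-up time converges to $\tau$. Choose constants with
$$\tau_0<h_0<(\tau_0+\tau)/2<\bar h<\tau.$$
Then $h\in[h_0,\bar h]$ with probability tending to one. Theorem 2(ii) applies, with $\theta=m$ and $\hat\theta=\hat m$. By Lemma 3, $\delta(h)\le\delta(h_0)=o_P(n^{-1/2})$. So the second interval defining $I$ has the stated endpoints.

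It remains to show that the first interval does not cut into the second. Since $\sigma>0$, in at least one group $S_u$ takes a value in $(0,1)$. Fix $c\in\mathbb R$, and replace this $S_u$ by $S_u^{1+c/\sqrt n}$, keeping everything else unchanged. The new law is admissible for large $n$, and its mean is
$$\mu_{n,c}=\mu+\frac c{\sqrt n}\int S_u\log S_u\,dt+O(1/n),$$
where the integral is negative.

Under both laws, an uncured lifetime is the same function of an exponential variable, whose rate is $1$ or $1+c/\sqrt n$. The two sequences of sample distributions are therefore mutually contiguous. Under the new law, Lemma 2 gives $\mu_{n,c}\in[\mu^-,\mu^+]$ with probability at least $1-\beta\to1$. By contiguity, this probability also tends to one under the original law.

As $c$ is arbitrary, $\sqrt n(\mu^+-\mu)$ and $\sqrt n(\mu-\mu^-)$ tend to infinity in probability. The bounds for the other group contain its mean with probability tending to one. Hence the first interval contains the second with probability tending to one. ∎

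**Proof of Theorem 3(iii).** For the first claim, it suffices to show in each group that
$$\mu^-\ge\underline\mu-o_P(1),\qquad \mu^+\le\overline\mu+o_P(1).$$

*Lower bound.* Fix $t<\tau$ with $F(t)>0$. By Lemma 2(a),
$$\mu^-\ge\int_0^t\Big(1-\frac{U(s)}{L(t)}\Big)_+ds\longrightarrow\mathbb E[T\mid T\le t]$$
in probability. Now let $t\uparrow\tau$. Under insufficient follow-up, (S) makes $F$ continuous on $[0,\tau]$. So the limit is $\underline\mu$ in both cases.

*Upper bound under sufficient follow-up.* By Lemmas 2 and 3,
$$\mu^+\le\int_0^{h_0}(1-L/\pi^+)\,dt+\delta(h_0)\longrightarrow\mu .$$

*Upper bound under insufficient follow-up.* Here (S) implies $0<F'(\tau-)<\infty$. For $r<s<t\le\tau$ and $x>F(\tau)$, define
$$\Phi(x)=\{x-F(r)\}^{1-w}\{x-F(t)\}^w-\{x-F(s)\}.$$
By the arithmetic–geometric mean inequality, the derivative of the first term is at least one. So $\Phi$ is nondecreasing. The function $\log\{x-F(e^y)\}$ is concave on $y\le\log\tau$ exactly when $\Phi(x)\le0$ for all triples. Among $x\in(F(\tau),1]$, this holds precisely for $x\le\pi^*$.

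Let $x_0\in(\pi^*,1]$. Some triple has $\Phi(x_0)>0$, and by continuity we may take $t<\tau$. Then $\Phi\ge\Phi(x_0)$ on $[x_0,1]$. By Lemma 2(a), with probability tending to one no $x\ge x_0$ satisfies (2). Thus $\pi\le\pi^+\le\pi^*+o_P(1)$ on $\mathcal E$.

If $\gamma^*\le1$, then $\overline\mu=\infty$ and there is nothing more to prove. Otherwise, fix $r<s<\tau$ so close to $\tau$ that
$$\gamma(r,s)=\frac{\log\{S^*(r)/S^*(s)\}}{\log(s/r)}>1 .$$
The ratio $\{x-F(s)\}/\{x-F(r)\}$ is nondecreasing in $x$, so $\rho(r,s)\le S^*(s)/S^*(r)+o_P(1)$. In (3), use $\bar S\le1-L/\pi^+$ up to time $s$, and use the pair $(r,s)$ beyond it. This gives
$$\mu^+\le\int_0^sS^*(t)\,dt+\frac{sS^*(s)}{\gamma(r,s)-1}+o_P(1).$$
As $r,s\uparrow\tau$, concavity gives $\gamma(r,s)\to\gamma^*$. The deterministic part of the bound then tends to $\overline\mu$.

*Sharpness.* Consider a group with insufficient follow-up. Take $x\in(F(\tau),\pi^*]$ and $\gamma>1$ with $\gamma\ge\tau F'(\tau-)/\{x-F(\tau)\}$. Define $F_{x,\gamma}=F$ on $[0,\tau]$, and
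$$F_{x,\gamma}(t)=x-\{x-F(\tau)\}(t/\tau)^{-\gamma},\qquad t>\tau .$$
The function $\log\{x-F_{x,\gamma}(e^y)\}$ is concave up to $\log\tau$, and it continues linearly with a slope no larger than its left slope there. So $F_{x,\gamma}$ is admissible. It generates the same law of the data as $F$.

Its uncured mean is continuous on the connected set of these pairs $(x,\gamma)$. The mean tends to $\underline\mu$ as $x\downarrow F(\tau)$. It tends to $\overline\mu$ when $x=\pi^*$ and $\gamma\downarrow\max(\gamma^*,1)$. Every value in $(\underline\mu,\overline\mu)$ is therefore attained. Taking differences between the two groups gives every interior point of $\mathcal M$. ∎
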